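# The Communication Cost of Sparse Federated Learning over Wireless Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning over a wireless multiple access channel (MAC) must cope with limited bandwidth, channel noise and heterogeneous data. Sketching methods aim at a cost that depends on the sparsity $k$ of the model and only logarithmically on its dimension $d$. We determine this cost, up to logarithmic factors, for smooth strongly convex losses in high dimension. Let $\mu$ be the strong convexity parameter, $\kappa$ the condition number and $\delta$ the Hessian dissimilarity of the devices. At constant signal-to-noise ratio, learning a $k$-sparse minimizer takes

$$\tilde\Theta\big(k\cdot\min\{\sqrt\kappa,\ 1+\delta/\mu\}\big)$$

channel uses. The upper bound allows dense and arbitrarily large local gradients and has no error floor. The lower bound holds for all interactive protocols and all codes. The optimal protocol evaluates $d^{O(k)}$ local gradients, and we prove that this is unavoidable. With fewer than $d^{ck}$ local gradient or proximal evaluations, the cost is $\tilde\Theta(k\kappa)$, even when the local losses differ only by linear terms.

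## 1 Introduction

Training a model across wireless edge devices raises three difficulties. The devices share far fewer subcarriers than the model has parameters. The server hears only a noisy sum of their signals. Their data also differ, so local gradients may be large and dense even at the optimum.

Gattani, Zhang and Dasarathy (2024) address all three with Federated Proximal Sketching (FPS). Devices run local steps on a loss with a proximal term and transmit count sketches of their models, from which the server extracts a $k$-sparse model. Their analysis assumes power-law gradients and bounded gradient dissimilarity. Its bound contains sketching, bias and noise terms that do not decrease with the number of rounds.

This leaves the underlying question open. *How many channel uses does it take to learn a sparse model, how does this number depend on heterogeneity, and can local computation reduce it?*

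We answer this question for $L$-smooth, $\mu$-strongly convex losses, with $\kappa=L/\mu$. Only the minimizer is assumed to be sparse. The answer depends on how much the devices compute.

| Local gradient or proximal evaluations | Channel uses, up to logarithmic factors | Theorems |
|---|---|---|
| Unrestricted ($d^{O(k)}$ suffice) | $k\min\{\sqrt\kappa,\,1+\delta/\mu\}$ | 1 and 3(a) |
| At most $d^{ck}$ | $k\kappa$, for every $\delta\ge0$ | 2 and 3(b) |

Our contributions are the following.

- **Acceleration with a Dimension-Free Sketch.** We introduce Federated Bregman Sketching (FBS). It needs $\tilde O(\sqrt\kappa)$ rounds, as uncompressed accelerated gradient descent does, but only $\tilde O(k)$ subcarriers. The best earlier bounds we know correspond to $k\kappa$ and $\sqrt{dk\kappa}$ transmitted numbers.
- **The Price of Heterogeneity.** The size of the local gradients at the optimum costs nothing. Hessian dissimilarity costs a factor $\delta/\mu$, until this reaches $\sqrt\kappa$. The factor $\sqrt{\delta/\mu}$ known from uncompressed methods is not attainable by any protocol.
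- **A Gap between Communication and Computation.** Any protocol that improves on the order $k\kappa$ needs $d^{\Omega(k)}$ local evaluations. This bound is unconditional. It covers FPS, FetchSGD, and every combination of local steps, momentum, control variates and coding.

## 2 Related Work

**Communication Efficient Federated Learning.** Count sketches were used for training by Aghazadeh et al. (2018), Ivkin et al. (2019) and Rothchild et al. (2020). Acharya et al. (2019) obtain communication logarithmic in $d$ for $\ell_1$-bounded models by sparsified mirror descent. Yue et al. (2023) reduce communication when the Hessian has small trace.

The closest upper bounds come from directional-derivative methods, since one entry of a gradient sketch is a directional derivative. For objective error $\epsilon$, Dvurechensky et al. (2021) need $\tilde O(L\|w^*\|_1^2/\epsilon)$ derivatives without acceleration and $\tilde O(\sqrt{dL\|w^*\|_1^2/\epsilon})$ with it. These correspond to the two earlier bounds quoted above. Our Theorem 2 adapts the first of them and is included only to match Theorem 3(b). Hard thresholding is also dimension-free, with higher powers of $\kappa$ (de Vazelhes et al., 2022).

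Braverman et al. (2016) prove interactive lower bounds for sparse estimation, where the difficulty comes from sampling noise. Price and Woodruff (2011) use the Gap-$\ell_\infty$ problem to bound the cost of approximate sparse recovery. In our problem there is no sampling noise and the solution is exactly sparse.

**Federated Learning over Wireless Channels.** Amiri and Gündüz (2020) aggregate sparsified, projected gradients over the air. Jha et al. (2021) and Jha (2023) prove limits for over-the-air stochastic optimization of dense models, with costs that grow with $d$. We aggregate by an elementary form of computation coding (Nazer and Gastpar, 2007).

**Statistical Heterogeneity across Edge Devices.** FedProx (Li et al., 2020) uses a proximal term, and SCAFFOLD (Karimireddy et al., 2020) uses control variates. With $d$-dimensional messages, $\tilde O(1+\sqrt{\delta/\mu})$ rounds suffice (see Jiang et al., 2024). This is optimal for a broad class of methods (Arjevani and Shamir, 2015). Theorem 3(a) shows that this round count cannot be kept at bandwidth $\tilde O(k)$.

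## 3 Preliminaries

Norms are Euclidean unless marked, and logarithms are natural. The letters $C$ and $c$ denote large and small absolute constants, which may change between statements.

### 3.1 Federated Learning over Wireless MACs

There are $M\ge2$ devices. Device $m$ holds a loss $f_m:\mathbb R^d\to\mathbb R$, and the server holds no data. The goal is to find the minimizer $w^*$ of $f=\frac1M\sum_m f_m$.

A *protocol* uses the channel $n$ times. At use $i$ the server receives

$$Y_i=\sum_{m=1}^M X_{m,i}+N_i,\qquad N_i\sim\mathcal N(0,\sigma^2)\ \text{i.i.d.},$$

and returns $Y_i$ to the devices over a noiseless downlink. The signal $X_{m,i}$ may be any function of $f_m$, the earlier outputs, and shared or private randomness. The energy constraint $\sum_iX_{m,i}^2\le nP$ holds on every execution, and $\mathsf{SNR}=P/\sigma^2$. At the end the server outputs $\hat w$. A system with several subcarriers is a special case, in which $n$ is the number of subcarriers times the number of rounds.

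To measure local computation, we also consider devices that access $f_m$ only through *queries*. A query returns either the value and gradient of $f_m$ at a chosen point, or the exact minimizer of $f_m$ plus a chosen convex quadratic.

### 3.2 Gaussian Sketch

Suppose the devices hold vectors $g^1,\dots,g^M$ with average $g$. To *aggregate* them, they draw a fresh shared $K\times d$ matrix $S$ with i.i.d. $\mathcal N(0,1)$ entries. Each device rounds the entries of $Sg^m$ to multiples of a precision $\eta$. The server obtains the average $y$ of the rounded vectors and unsketches it:

$$y=Sg+e,\qquad \|e\|_\infty\le\eta,\qquad \hat g=S^\top y/K. \tag{1}$$

Lemma 1 delivers $y$ exactly, with high probability. Devices transmit only residues modulo a power of two, so the cost depends on the size of $g$ and not on the sizes of the $g^m$.

## 4 Federated Bregman Sketching

Algorithm 1 works with a finite set $\mathcal Z$ of candidate models, a fine net of the $k$-sparse vectors. It rests on one observation. The ideal control variate of device $m$ is $\nabla f_m(w^*)$. This vector is dense, but it is close to one of the vectors $\nabla f_m(z)$, $z\in\mathcal Z$, which the device can list. It can therefore be learned from sketches of size about $\log|\mathcal Z|=\tilde O(k)$, just as the model can.

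**The learner.** The server and the devices all run the same update. Given vectors $v(z)\in\mathbb R^d$ for $z\in\mathcal Z$, put

$$v(\pi)=\sum_z\pi(z)v(z),\qquad \omega(z)=\eta^2+\|v(z)\|^2,\qquad \pi_0(z)=\frac{\eta^2}{|\mathcal Z|\,\omega(z)},$$

$$\Delta(\pi',\pi)=\frac12\|v(\pi')-v(\pi)\|^2+\frac1K\sum_z\omega(z)\Big[\pi'(z)\log\frac{\pi'(z)}{\pi(z)}-\pi'(z)+\pi(z)\Big].$$

The initial weights $\pi_0$ need not sum to one. Given a loss $\ell_t\in\mathbb R^{\mathcal Z}$ and the previous unsketched vector $\hat g_{t-1}$, with $\hat g_0=0$, the learner computes

$$\pi_t=\arg\min_{\pi}\ \big\{\langle\pi,\ell_t\rangle+\langle\hat g_{t-1},v(\pi)\rangle+14\,\Delta(\pi,\pi_{t-1})\big\}, \tag{2}$$

where $\pi$ ranges over probability vectors on $\mathcal Z$. The weighted entropy is that of multi-scale online learning (Bubeck et al., 2019).

**Loss function design.** The proximal term of device $m$ is the Bregman divergence of its own loss,

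$$D_m(x,z)=f_m(x)-f_m(z)-\langle\nabla f_m(z),x-z\rangle .$$

Its weight is $\lambda=q\mu$, where

$$q=\min\{\sqrt\kappa,\ 1+\delta/\mu\}.$$

---

**Algorithm 1: Federated Bregman Sketching (FBS)**

1. **Inputs:** candidates $\mathcal Z$, sketch size $K$, precision $\eta$, and integers $T,J$. Each device picks any $z_m\in\mathcal Z$.
2. Repeat Steps 3–7 for $J$ phases.
3. A uniformly random device announces its $z_m$. Call this point $x_0$.
4. If $q=\sqrt\kappa$, each device sets $\bar z_m=z_m$. Otherwise, aggregate the $\nabla f_m(x_0)$ to obtain $(S,y)$, and set $\bar z_m\in\arg\min_{z\in\mathcal Z}\|S(\nabla f_m(z)-\nabla f_m(x_0))+y\|$.
5. The server starts a learner with $v_0(z)=\lambda(z-x_0)$. Device $m$ starts one with $v_m(z)=\nabla f_m(z)-\nabla f_m(\bar z_m)$.
6. For $t=1,\dots,T$:
   - The server computes $\pi^0_t$ by (2) with $\ell_t=0$ and sets $x_t=\sum_z\pi_t^0(z)z$.
   - Device $m$ computes $\pi_t^m$ by (2) with $\ell_t(z)=\lambda D_m(x_t,z)$.
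   - The devices aggregate $g_t^m=\sum_z\pi^m_t(z)\nabla f_m(z)$, which yields $\hat g_t$.
7. Device $m$ draws a new $z_m$ from $\frac1T\sum_t\pi_t^m$.
8. **Output:** the point $z_m$ announced by a uniformly random device.

---

Step 4 gives each device an initial guess for its control variate. Its second branch is compressed sensing over a known set, as in Bora et al. (2017).

In Step 6, the proximal term draws each device towards the server's model, while the linear term pushes the average transmitted gradient towards zero. Sketching noise is proportional to that average, so the linear term also pays for the noise. The devices can compute $x_t$ from the feedback, so the downlink needs no extra bandwidth. The scheme is related to the primal-dual view of acceleration of Lan and Zhou (2018) and to the randomized game solvers of Clarkson et al. (2012).

## 5 Convergence Analysis

**Assumption 1 (Smoothness and strong convexity).** Each $f_m$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

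**Assumption 2 (Sparse model).** The minimizer $w^*$ of $f$ over $\mathbb R^d$ has at most $k$ nonzero entries, and $\|w^*\|\le R$.

**Assumption 3 ($\delta$-dissimilarity).** For all $x,x'\in\mathbb R^d$,

$$\frac1M\sum_m\|\nabla(f_m-f)(x)-\nabla(f_m-f)(x')\|^2\le\delta^2\|x-x'\|^2 .$$

Assumption 3 always holds with $\delta=L$, and it places no bound on $\|\nabla f_m(w^*)\|$. The parameters are known to all parties.

A protocol is *$\varepsilon$-accurate* if $\Pr(\|\hat w-w^*\|\le\varepsilon)\ge2/3$ on every instance satisfying Assumptions 1–3. Let $0<\varepsilon\le R$ and $\Lambda=\log(2Md\kappa R/\varepsilon)$.

**Theorem 1.** *With suitable $K=O(k\Lambda)$, $T=O(q)$ and $J=O(\Lambda)$, Algorithm 1 is $\varepsilon$-accurate and uses*

$$n\le C\,k\,\min\Big\{\sqrt\kappa,\ 1+\frac\delta\mu\Big\}\,\Lambda^3\Big(1+\frac{\Lambda}{\mathsf{SNR}}\Big)$$

*channel uses. Each device makes $(2d\kappa R/\varepsilon)^{O(k)}$ gradient queries.*

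**Theorem 2.** *Algorithm 2 of Appendix A is $\varepsilon$-accurate with $n\le Ck\kappa\Lambda^3(1+\Lambda/\mathsf{SNR})$. Each device makes $O(\kappa\Lambda)$ gradient queries.*

**Theorem 3.** *There are absolute constants $C,c>0$ such that the following holds whenever $M\ge2$, $d\ge(2k\kappa)^C$ and $\varepsilon<R/2$.*

*(a) Every $\varepsilon$-accurate protocol satisfies*

$$n\log(1+2M^2\mathsf{SNR})\ \ge\ c\,k\,\min\Big\{\sqrt\kappa,\ 1+\frac\delta\mu\Big\}.$$

*(b) If each device makes at most $(d/k)^{k/14}/M$ queries, then, even for $\delta=0$,*

$$n\log(1+2M^2\mathsf{SNR})\ \ge\ c\,k\,\kappa .$$

**Remarks.**

- At constant $\mathsf{SNR}$, Theorems 1 and 3(a) match up to powers of $\Lambda$. So do Theorems 2 and 3(b), once $d$ is large enough for the query budget to allow Algorithm 2. Channel noise creates no error floor.
- Similar data reduces the cost only when $\delta$ is below about $\sqrt{L\mu}$. In that range the cost is linear in $1+\delta/\mu$.
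- By Theorem 3(b), local epochs and exact proximal solves give at most a polylogarithmic worst-case saving over Algorithm 2 until their number reaches $d^{\Omega(k)}$. Theorem 1 shows that this exponent has the right order, for fixed $M$ and $R/\varepsilon$ polynomial in $d$.
- Consider a directional-derivative method that queries a polynomially bounded region and tolerates inverse-polynomial errors. Lemma 1 turns it into a protocol, so it needs $\tilde\Omega(k\kappa)$ derivatives. For such methods, acceleration with only logarithmic dependence on $d$ is impossible.
- The proof of Theorem 1 needs only that $w^*$ lies within $c\varepsilon^2/(\kappa R)$ of a $k$-sparse vector. It therefore covers models whose sorted entries are at most $Ri^{-p}$ in magnitude, $p>1/2$, with $k=O_p((\kappa R^2/\varepsilon^2)^{2/(2p-1)})$. We do not claim optimality for that class.

## 6 Conclusion

For strongly convex losses in high dimension, a $k$-sparse model costs $\tilde\Theta(k\min\{\sqrt\kappa,1+\delta/\mu\})$ uses of a noisy MAC. The cost rises to $\tilde\Theta(k\kappa)$ unless the devices make $d^{\Omega(k)}$ queries. FBS therefore marks an information-theoretic limit and is not practical for large $k$.

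Our model assumes exact local gradients, shared randomness, a noiseless downlink and no fading. It does not cover the nonconvex losses considered for FPS. Our hard instances are not quadratic, and the optimal cost of least squares remains open, as do the exact logarithmic factors.

## References

- J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.
- A. Aghazadeh et al. MISSION: Ultra large-scale feature selection using count-sketches. ICML, 2018.
- M. M. Amiri, D. Gündüz. Machine learning at the wireless edge: Distributed stochastic gradient descent over-the-air. IEEE Trans. Signal Process., 2020.
- Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. SIAM J. Comput., 2013.
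- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.
- M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning: Theory and applications to online auctions and pricing. JMLR, 2019.
- K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. JACM, 2012.
- W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, B. Gu. Zeroth-order hard-thresholding: Gradient error vs. expansivity. NeurIPS, 2022.
- P. Dvurechensky, E. Gorbunov, A. Gasnikov. An accelerated directional derivative method for smooth stochastic convex optimization. Eur. J. Oper. Res., 2021.
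- E. Erkip, T. Cover. The efficiency of investment information. IEEE Trans. Inf. Theory, 1998.
- V. S. Gattani, J. Zhang, G. Dasarathy. Communication-efficient federated learning over wireless channels via gradient sketching. arXiv:2410.23424, 2024.
- H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. ZAMM, 1941.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- N. Ivkin et al. Communication-efficient distributed SGD with sketching. NeurIPS, 2019.
- S. Jha. Fundamental limits of distributed optimization over multiple access channel. arXiv:2310.03371, 2023.
- S. Jha, P. Mayekar, H. Tyagi. Fundamental limits of over-the-air optimization: Are analog schemes optimal? arXiv:2109.05222, 2021.
- X. Jiang, A. Rodomanov, S. Stich. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084, 2024.
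- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- G. Lan, Y. Zhou. An optimal randomized incremental gradient method. Math. Program., 2018.
- T. Li et al. Federated optimization in heterogeneous networks. MLSys, 2020.
- B. Nazer, M. Gastpar. Computation over multiple-access channels. IEEE Trans. Inf. Theory, 2007.
- E. Price, D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS, 2011.
- D. Rothchild et al. FetchSGD: Communication-efficient federated learning with sketching. ICML, 2020.
- P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.

# Appendix

Appendix A gives the algorithm of Theorem 2, and Appendix B lists the standard facts we use. Sections C.1–C.4 prove the upper bounds. Sections C.5–C.8 prove the lower bounds and use their own notation.

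## A Sketched Mirror Descent

Let $\mathcal W$ be the set of $k$-sparse vectors of norm at most $R$. Let $\mathcal Z$ consist of the vectors $\pm2^i\eta\,e_l$, where $e_l$ is a coordinate vector and $i$ runs from $0$ to the first value with $2^i\eta\ge2\sqrt{2k}LR$.

---

**Algorithm 2: Sketched Mirror Descent**

1. Set $x_0=0$. Repeat Steps 2–4 for $J$ phases, then output $x_0$.
2. The server starts a learner on $\mathcal Z$ with $v(z)=z$.
3. For $t=1,\dots,T$, it computes $\pi_t$ by (2) with $\ell_t=0$ and sets $x_t=x_0+v(\pi_t)/L$. The devices aggregate $\nabla f_m(x_t)$, which yields $\hat g_t$.
4. Replace $x_0$ by a point of $\mathcal W$ nearest to $\frac1T\sum_tx_t$.

---

Each update is a convex program in $O(d\Lambda)$ variables. Step 4 is top-$k$ extraction followed by projection onto a ball.

## B Standard Facts

**(B1)** For a fixed $u$ and a Gaussian $K\times d$ matrix $S$, we have $\frac12\|u\|\le\|Su\|/\sqrt K\le\frac32\|u\|$ except with probability $2e^{-K/5}$. This is the Chernoff bound for $\chi^2_K$.

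**(B2)** For probability densities $P_0,P_1$,
$$\mathrm{TV}(P_0,P_1)^2\le\|\sqrt{P_0}-\sqrt{P_1}\|_{L^2}^2\le\mathrm{KL}(P_0\|P_1).$$
Also $\mathrm{TV}^2\le\mathrm{KL}/2$ (Pinsker).

**(B3)** Let $\varphi(X,Y)\in[0,1]$ have mean at most $e^{-h}$ under the product of the marginals of $X$ and $Y$. Then $\mathbb E\varphi(X,Y)\le(I(X;Y)+1)/h$. This form of Fano's inequality follows by applying data processing to a coin with bias $\varphi$.

**(B4)** Let $U,V$ be standard jointly Gaussian scalars with correlation $\rho\ge0$. Then centered functions satisfy $\mathbb E[F(U)G(V)]\le\rho\|F\|_{L^2}\|G\|_{L^2}$ (Gebelein, 1941). The same follows for Hilbert-valued $F,G$.

**(B5)** Let $U'=tU+\sqrt{1-t^2}Z$, where $U,Z$ are standard Gaussian vectors and $Z$ is independent of $(U,X)$. Then $I(X;U')\le t^2I(X;U)$. This is entropy decay for the Ornstein–Uhlenbeck semigroup (Erkip and Cover, 1998; Bakry et al., 2014, Chapter 5).

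## C Theoretical Proofs

### C.1 Proof of Lemma 1

**Lemma 1.** *Suppose the devices hold real numbers whose average has magnitude at most $B$. Let $b=\lceil\log_2(2M(B/\eta+1))\rceil$. With $b\lceil8\log(2b/\zeta)/\mathsf{SNR}\rceil$ channel uses, the server can compute the average of their roundings to multiples of $\eta$, except with probability $\zeta$.*

**Proof.** Write the rounded numbers as $\eta j_m$. Since $|\sum_mj_m|\le M(B/\eta+\frac12)$, this sum is determined by its residue modulo $2^b$. Each device sends each of the $b$ binary digits of $j_m\bmod2^b$, multiplied by $\sqrt P$ and repeated $r=\lceil8\log(2b/\zeta)/\mathsf{SNR}\rceil$ times.

By averaging and rounding, the server finds the number of ones in a given position, except with probability $2e^{-r\,\mathsf{SNR}/8}\le\zeta/b$. These counts determine the residue. ∎

Lemmas 2 and 3 concern the *ideal process*, in which (1) is always delivered. We account for channel failures in Section C.4.

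### C.2 Proof of Lemma 2

**Lemma 2.** *Suppose $\|v(z)\|\le V$ for all $z$, and $\sqrt d\,\eta\le V$. Let $\hat g_t$ be obtained from $g_t$ by (1), where $g_t$ and $\ell_t$ are determined before the $t$-th matrix is drawn. Then every fixed probability vector $\pi^*$ satisfies*

$$\mathbb E\sum_{t=1}^T\Big[\langle\pi_t-\pi^*,\ell_t\rangle+\langle g_t,v(\pi_t)-v(\pi^*)\rangle-\tfrac14\|g_t\|^2\Big]\le14\Delta(\pi^*,\pi_0)+3T\sqrt d\,\eta V. \tag{3}$$

*Moreover, with $\Gamma=\log(|\mathcal Z|(1+V^2/\eta^2))$,*

$$\Delta(\pi^*,\pi_0)\le\|v(\pi^*)\|^2+\eta^2+\frac\Gamma K\sum_z\pi^*(z)\omega(z). \tag{4}$$

**Proof.** The function $\Delta$ is a Bregman divergence, and the minimizers in (2) have positive entries. First-order optimality gives

$$\langle\pi_t-\pi^*,\ell_t\rangle+\langle\hat g_{t-1},v(\pi_t)-v(\pi^*)\rangle\le14\big[\Delta(\pi^*,\pi_{t-1})-\Delta(\pi^*,\pi_t)-\Delta(\pi_t,\pi_{t-1})\big].$$

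Define $\pi_{T+1}$ using $\ell_{T+1}=0$, and sum over $t\le T+1$. This yields

$$\sum_{t=1}^T\big[\langle\pi_t-\pi^*,\ell_t\rangle+\langle\hat g_t,v(\pi_t)-v(\pi^*)\rangle\big]\le14\Delta(\pi^*,\pi_0)+\sum_{t=1}^TX_t, \tag{5}$$

where $X_t=\max_{\pi'}\{\langle\hat g_t,v(\pi_t)-v(\pi')\rangle-14\Delta(\pi',\pi_t)\}$.

Condition on the past and drop the index $t$. Splitting the rows of $S$ along $g$ and its orthogonal complement gives

$$\hat g=\theta g+\varsigma G+e',\qquad \theta=\frac{\|Sg\|^2}{K\|g\|^2},\quad \varsigma=\frac{\|Sg\|}K,\quad e'=\frac{S^\top e}K.$$

Here $G$ is a standard Gaussian vector on $g^\perp$, independent of $Sg$. If $g=0$, the first two terms are absent. We have $\mathbb E\theta=1$, $\mathbb E\theta^2\le3$ and $K\,\mathbb E\varsigma^2=\|g\|^2$. Also $\|e'\|$ is at most $\eta$ times the average row norm of $S$, so $\mathbb E\|e'\|^2\le d\eta^2$.

We use the quadratic part of $\Delta$ against $\theta g+e'$ and the entropy part against $\varsigma G$. Put

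$$b=K\varsigma^2/28,\qquad u_z=14\,\omega(z)/K,\qquad y_z=\varsigma\langle G,v(z)\rangle+b.$$

Adding $b$ changes nothing in $X$, because $\pi$ and $\pi'$ both sum to one. Maximizing the entropy part separately over each $\pi'(z)\ge0$ gives

$$X\le\frac{\|\theta g+e'\|^2}{28}+\sum_z\pi(z)\big[y_z+u_z(e^{-y_z/u_z}-1)\big].$$

Since $\|v(z)\|^2\le\omega(z)$,

$$\mathbb E\big[e^{-y_z/u_z}\mid Sg\big]\le\exp\Big(\frac{\varsigma^2\omega(z)}{2u_z^2}-\frac b{u_z}\Big)=1.$$

Therefore

$$\mathbb EX\le\frac{6\|g\|^2+2d\eta^2}{28}+\mathbb Eb=\frac{\|g\|^2}4+\frac{d\eta^2}{14}.$$

Replacing $\hat g_t$ by $g_t$ on the left of (5) changes each expected term by at most $2V\sqrt d\,\eta$. This proves (3).

For (4), use $\|v(\pi_0)\|\le\eta/2$, $\log(1/\pi_0(z))\le\Gamma$, and $\sum_z\omega(z)\pi_0(z)=\eta^2\le\sum_z\omega(z)\pi^*(z)$. ∎

### C.3 Proof of Lemma 3

Let $\mathcal Z$ be any finite subset of the ball of radius $R$. Fix $z^*\in\mathcal Z$ and put $g^*=\nabla f(z^*)$. Let $\Phi$ and $\Phi'$ be the values of $\frac1M\sum_m\mathbb ED_m(z^*,z_m)$ before and after a phase of Algorithm 1.

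**Lemma 3.** *Suppose Assumptions 1 and 3 hold, $\sqrt d\,\eta\le LR$, $K\ge C\log(2|\mathcal Z|LR/\eta)$ and $T\ge Cq$. Then*

$$\Phi'\le\frac\Phi2+C\Big(R\|g^*\|+\frac{\|g^*\|^2}\mu+\sqrt d\,\eta\kappa R\Big).$$

**Proof.** *The starting point.* Strong convexity gives $\mathbb E\|x_0-z^*\|^2\le2\Phi/\mu$, so $\mathbb E\|v_0(z^*)\|^2\le2q^2\mu\Phi$. We claim that also

$$\frac1M\sum_m\mathbb E\|v_m(z^*)\|^2\le C\big(q^2\mu\Phi+\|g^*\|^2+\eta^2\big). \tag{6}$$

If $q=\sqrt\kappa$, this follows from $\|\nabla f_m(z^*)-\nabla f_m(z_m)\|^2\le2LD_m(z^*,z_m)$ and $L=q^2\mu$.

Otherwise $\delta\le q\mu$. Put $u_m(z)=\nabla f_m(z)-\nabla f_m(x_0)+\nabla f(x_0)$, so that $\bar z_m$ minimizes $\|Su_m(z)+e\|$. Fix $m$. Except with probability $2|\mathcal Z|e^{-K/5}$, (B1) holds for all the vectors $u_m(z)$. In that case

$$\tfrac12\|u_m(\bar z_m)\|-\eta\le\tfrac32\|u_m(z^*)\|+\eta,$$

and hence $\|v_m(z^*)\|=\|u_m(z^*)-u_m(\bar z_m)\|\le4\|u_m(z^*)\|+4\eta$. The exceptional event contributes at most $\eta^2$ to the second moment, because $\|v_m(z^*)\|\le2LR$. Finally,

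$$u_m(z^*)=\nabla(f_m-f)(z^*)-\nabla(f_m-f)(x_0)+g^*,$$

so Assumption 3 gives (6).

*The inner loop.* Condition on everything before Step 6. Apply Lemma 2 to every learner, with $V=2LR$, with $\pi^*$ the point mass at $z^*$, and with $g_t=\frac1M\sum_mg_t^m$. The value of $V$ is valid for the server because $\lambda\le L$. Since $K\ge\Gamma$, (4) gives $\Delta(\pi^*,\pi_0)\le2\|v(z^*)\|^2+2\eta^2$.

Add the server's inequality (3) to the average of the devices' inequalities. We simplify the left side with the identity

$$D_m(x,z)-D_m(x,z^*)+\langle\nabla f_m(z)-\nabla f_m(z^*),x-z^*\rangle=D_m(z^*,z).$$

Write $\Phi_t=\frac1M\sum_m\sum_z\pi_t^m(z)D_m(z^*,z)$. The $t$-th summand on the left equals

$$\lambda\Phi_t+\lambda\langle g^*,x_t-z^*\rangle+\langle g_t,g_t-g^*\rangle-\tfrac12\|g_t\|^2\ \ge\ \lambda\Phi_t-2\lambda R\|g^*\|-\tfrac12\|g^*\|^2 .$$

Step 7 gives $\Phi'=\frac1T\sum_t\mathbb E\Phi_t$. Using (6), we obtain

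$$\lambda T\Phi'\le C\big(q^2\mu\Phi+\|g^*\|^2+\eta^2\big)+T\big(2\lambda R\|g^*\|+\tfrac12\|g^*\|^2+12\sqrt d\,\eta LR\big).$$

Divide by $\lambda T=q\mu T$, and use $T\ge Cq$ and $q\ge1$. ∎

### C.4 Proof of Theorems 1 and 2

In both algorithms take $\eta=c\mu\varepsilon^2/(d\kappa R)$, $K=\lceil Ck\Lambda\rceil$ and $J=\lceil C\Lambda\rceil$. We first show that $\mathbb E\|\hat w-w^*\|^2\le\varepsilon^2/10$ in the ideal process.

*Algorithm 1.* Let $\mathcal Z\subset\mathcal W$ be a net of $\mathcal W$ at resolution $c\varepsilon^2/(\kappa R)$, with $|\mathcal Z|\le(2d\kappa R/\varepsilon)^{O(k)}$. Let $z^*$ be a point of $\mathcal Z$ nearest to $w^*$. Then $\|g^*\|\le c\mu\varepsilon^2/R$.

Initially $\Phi\le2LR^2$. With $T=\lceil Cq\rceil$, Lemma 3 gives $\Phi\le2^{1-J}LR^2+O(c)\,\mu\varepsilon^2$ after $J$ phases. The claim follows from $\mathbb E\|\hat w-z^*\|^2\le2\Phi/\mu$.

A device needs values and gradients only on $\mathcal Z$, since the term $f_m(x_t)$ in its loss does not depend on $z$.

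*Algorithm 2.* Here $V=6\sqrt kLR$ is valid, and $K\ge k\Gamma$. The vector $u=L(w^*-x_0)$ is $2k$-sparse. Let $b$ be the smallest magnitude $2^i\eta$ that is at least $\|u\|_1$, so that $b\le2\sqrt{2k}\|u\|+\eta$. Some probability vector $\pi^*$ on $\{\pm be_l\}$ has $v(\pi^*)=u$. By (4), $\Delta(\pi^*,\pi_0)\le C(\|u\|^2+\eta^2)$.

With $g_t=\nabla f(x_t)$, co-coercivity and strong convexity give

$$L\langle g_t,x_t-w^*\rangle-\tfrac14\|g_t\|^2\ge\tfrac34L\mu\|x_t-w^*\|^2.$$

By (3) and convexity, the average $\bar x$ of the $x_t$ satisfies

$$\mathbb E\|\bar x-w^*\|^2\le\frac{C\kappa}T\,\mathbb E\|x_0-w^*\|^2+\frac{Cd\eta R}\mu .$$

Step 4 at most doubles the distance to $w^*\in\mathcal W$. Taking $T=\lceil C\kappa\rceil$ and iterating proves the claim.

*The channel.* An announcement consists of $\lceil\log_2|\mathcal Z|\rceil$ bits. Each bit can be sent through Lemma 1, with the other devices holding zero. So each algorithm computes $N=O(JTK)$ scalar averages.

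Every aggregated average $g$ has norm at most $8\sqrt kLR$. Take $B=160N\sqrt kLR$ and $\zeta=1/(20N)$. In the ideal process, an entry of $Sg$ exceeds $B$ in magnitude with probability at most $1/(20N)$. The real and ideal processes therefore agree except with probability $1/10$.

By Markov's inequality, the success probability is at least $4/5$. Each average costs $O(\Lambda(1+\Lambda/\mathsf{SNR}))$ channel uses, which gives both bounds on $n$. ∎

### C.5 Proof of Lemma 4

For the lower bounds, rescale so that $\mu=R=1$. Fix a parameter $r\ge2$, and put

$$s=k^{-1/2},\qquad \mathcal S=\{\xi\in\{0,1\}^d:\ k/2\le\|\xi\|_1\le k\}.$$

Call $a\in\mathbb R^d$ *admissible* if $\|a\|\le r$ and $\|a\|_\infty\le s/r$. We write $\odot$ for the entrywise product.

The next lemma lets us add an arbitrary admissible vector to the gradient at each of many sparse points. The base function has curvature $r^2$ in dense directions, and this preserves convexity.

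**Lemma 4.** *There are absolute constants $\gamma,C_1\ge1$, a function $F$, and functions $h_{\xi,a}$ for $\xi\in\mathcal S$ and admissible $a$, with the following properties.*

*(i) The function $h_{\xi,a}$ vanishes outside the open ball of radius $1/4$ about its center $s\xi$. Also $\nabla h_{\xi,a}(s\xi)=a\odot(1-\xi)$ and $\nabla F(s\xi)=\gamma s\xi$.*

*(ii) Let $h$ be a sum of such functions whose centers are at least $1/2$ apart, and let $\theta\in[0,2]$. Then $\theta\nabla h$ is $C_1r$-Lipschitz, and $F+\theta h$ is $1$-strongly convex and $C_1r^2$-smooth.*

**Proof.** All functions below have locally Lipschitz gradients, so it suffices to bound their Hessians almost everywhere. Put $t_0=s/r^2$. Let $\mathsf d(w)$ be the distance from $w$ to the convex set $\{x:\|x\|\le1,\ \|x\|_1\le\sqrt k\}$, which contains every center. Let $u$ be a unit vector, and let $u_Z$ be its restriction to the coordinates $l$ with $|w_l|<t_0$.

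*The base function.* Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=r^2\mathbf 1\{|t|<t_0\}$. Put

$$A=\sqrt{1+r^2\mathsf d^2},\qquad B=\sqrt{1+\|w\|^2},\qquad G(w)=\sum_l\phi(w_l)+(A+B-1)^2.$$

The function $A$ is convex and $r$-Lipschitz. Since $\nabla^2(\mathsf d^2)\preceq2I$, we have $\nabla^2A\preceq(r^2/A)I$. The function $B$ is $1$-Lipschitz, with $B^{-3}I\preceq\nabla^2B\preceq B^{-1}I$. From $\mathsf d\le\|w\|\le1+\mathsf d$ we get $B\le2A$ and $A\le rB$. Now

$$\nabla^2(A+B-1)^2=2\nabla(A+B)\nabla(A+B)^\top+2(A+B-1)(\nabla^2A+\nabla^2B),$$

so $0\preceq\nabla^2G\preceq Cr^2I$. For $\|w\|\le5/4$, the same formula gives

$$u^\top\nabla^2G\,u\ \ge\ r^2\|u_Z\|^2+2A/B^3\ \ge\ r^2\|u_Z\|^2+\tfrac13(1+r\mathsf d). \tag{7}$$

At a center, $A=1$ and $\nabla A=0$. Since $\phi'(s)=s$, we get $\nabla G(s\xi)=3s\xi$.

*The perturbations.* Let $\psi(t)=t(1-|t|/t_0)_+^2$. Then $|\psi(t)|\le|t|$, $\psi'(0)=1$, $|\psi'|\le1$ and $|\psi''|\le4/t_0$. Let $\chi(w)=\chi_0(\|w\|^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$ that equals $1$ near $0$ and vanishes on $[1/16,\infty)$. Define

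$$h_{\xi,a}(w)=\chi(w-s\xi)\,E(w),\qquad E(w)=\sum_la_l\psi(w_l).$$

Since $s>t_0$, this function has the properties in (i).

Splitting $w$ into its projection onto the convex set above and a remainder gives $|E|\le1+r\mathsf d$. Also $|\langle\nabla E,u\rangle|\le r\|u_Z\|$ and $|u^\top\nabla^2E\,u|\le4r\|u_Z\|^2$. Hence

$$|u^\top\nabla^2h_{\xi,a}\,u|\le C\big(1+r\mathsf d+r\|u_Z\|\big).$$

On the support of $h_{\xi,a}$ we have $\mathsf d\le1/4$ and $\|w\|\le5/4$. The right side is therefore $O(r)$. By (7), it is also at most a constant times $u^\top\nabla^2G\,u$.

The balls in (ii) are disjoint. So $F=\frac12\|w\|^2+C_0G$ has the required properties for a large constant $C_0$, with $\gamma=1+3C_0$. ∎

### C.6 Proof of Lemma 5

From now on $d\ge(2k\kappa)^C$ with $C$ large, and $r\le\sqrt\kappa$. Put $p=k/d$ and $H=k\log(d/k)$. Increasing $C$ makes $H/k$ as large as we wish. Let $\xi$ have i.i.d. Bernoulli$(p)$ entries.

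**Lemma 5.** *We have $\Pr(\xi\in\mathcal S)\ge1/32$. For every fixed $w$,*

$$\Pr\big(\xi\in\mathcal S,\ \|s\xi-w\|<1/2\big)\le e^{-H/7}.$$

**Proof.** The binomial variable $\|\xi\|_1$ has median and mode $k$. For $k\le15$ it equals $k$ with probability at least $1/(2(k+1))$. For $k\ge16$ it lies in $[k/2,k]$ with probability at least $1/2-e^{-k/8}$.

For the second claim we may assume $\|w\|\le3/2$. Then $U=\{l:w_l\ge s/8\}$ has at most $144k$ elements. On the event in question, fewer than $k/3$ ones of $\xi$ lie outside $U$, since each adds more than $49/(64k)$ to $\|s\xi-w\|^2$. So more than $k/6$ lie in $U$. This has probability at most $2^{144k}p^{k/6}\le p^{k/7}$. ∎

### C.7 Proof of Lemma 6

**Reduction to two parties.** Split the devices into groups $\mathcal A$ and $\mathcal B$ of sizes $\lceil M/2\rceil$ and $\lfloor M/2\rfloor$. Fix all randomness of the protocol except the channel noise. Write each $N_i$ as a sum of two independent $\mathcal N(0,\sigma^2/2)$ variables, and add one of them to the total signal of each group. The *transcript* $\tau$ lists these $2n$ noisy totals, so it determines all the $Y_i$. It has two properties.

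First, given the losses, its density is a product $A_\tau B_\tau$ of positive factors. Here $A_\tau$ depends only on the losses in $\mathcal A$, and $B_\tau$ only on those in $\mathcal B$.

Second, each group's total signal has energy at most $nM^2P$. By the chain rule, the divergence of $\tau$ from $2n$ i.i.d. $\mathcal N(0,\sigma^2/2+M^2P)$ variables is at most

$$\mathcal I:=n\log(1+2M^2\mathsf{SNR})$$

for all losses. Hence $I(X;\tau\mid X')\le\mathcal I$ for any variables $X,X'$ generated along with the losses.

**The hidden support.** Fix $\rho\in(0,1)$. Given $\xi$, draw pairs $(\alpha_l,\beta_l)$ independently as follows.

- If $\xi_l=0$, they are standard jointly Gaussian with correlation $\rho$.
- If $\xi_l=1$, they are independent standard Gaussians conditioned on $\alpha_l\le-1$ and $\beta_l\ge1$.

Call an experiment *blind* if the losses in $\mathcal A$ are determined by $\alpha$ and a private random variable, and those in $\mathcal B$ by $\beta$ and a second private variable. The private variables are independent of each other and of everything else.

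**Lemma 6.** *In a blind experiment,*

$$\max\{I(\xi;\alpha,\tau),\ I(\xi;\beta,\tau)\}\le2k+CH\sqrt{\frac{\mathcal I}{d(1-\rho)}}.$$

This is a Gaussian version of the Gap-$\ell_\infty$ bound of Bar-Yossef et al. (2004). The proof uses their Hellinger argument and the conditioning of Barak et al. (2013).

**Proof.** By symmetry it suffices to treat $\alpha$. Let $\vartheta=\Pr(\mathcal N(0,1)\ge1)$. Comparing each $\alpha_l$ with a standard Gaussian gives $I(\xi;\alpha)\le k\log(1/\vartheta)\le2k$.

*Step 1: isolating a coordinate.* Let $W_l=(\xi_{-l},\alpha_{<l},\beta_{>l})$. Given $W_l$, the three blocks $\alpha_{>l}$, $\beta_{<l}$ and $(\xi_l,\alpha_l,\beta_l)$ are independent. We have

$$I(\xi;\tau\mid\alpha)\le\sum_lI(\xi_l;\tau\mid\alpha_l,\alpha_{>l},W_l)\le\sum_lI(\xi_l;\tau\mid\alpha_l,W_l). \tag{8}$$

The first inequality is the chain rule, with extra conditioning on variables that are conditionally independent of $\xi_l$. The second holds because the product form of the density makes $\alpha_{>l}$ independent of $\xi_l$ given $(\tau,\alpha_l,W_l)$.

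Define

$$\iota_l=I(\beta_l;\tau\mid\alpha_l,W_l,\xi_l=0)+I(\alpha_l;\tau\mid\beta_l,W_l,\xi_l=0).$$

By independence, $I(\beta_l;\tau\mid\alpha_l,W_l,\xi_l)\le I(\beta_l;\tau\mid\xi,\alpha,\beta_{>l})$. The right sides sum to $I(\beta;\tau\mid\xi,\alpha)\le\mathcal I$. The second term of $\iota_l$ is handled in the same way. Thus $\sum_l\iota_l\le2\mathcal I/(1-p)\le4\mathcal I$.

*Step 2: the transcript barely depends on $\beta_l$.* Fix $W_l$. Let $\Pi_{u,v}$ be the density of $\tau$ given $(\alpha_l,\beta_l)=(u,v)$, which does not depend on $\xi_l$. Its square root is a unit vector in $L^2$ of product form, $\Psi(u,v)=\mathsf a_u\mathsf b_v$.

Let $(U,V)$ and $(U',V')$ be independent $\rho$-correlated standard Gaussian pairs. Put $\bar\Psi=\Psi(U,V)-\mathbb E\Psi(U,V)$, $\Psi_1=\mathbb E[\bar\Psi\mid U]$ and $\Psi_2=\mathbb E[\bar\Psi\mid V]$. By Cauchy–Schwarz and (B4), the quantity $x=\mathbb E\|\Psi_1\|^2+\mathbb E\|\Psi_2\|^2$ satisfies

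$$x=\mathbb E\langle\bar\Psi,\Psi_1+\Psi_2\rangle\le\sqrt{(1+\rho)\,x\,\mathbb E\|\bar\Psi\|^2}.$$

Therefore

$$(1-\rho)\,\mathbb E\|\bar\Psi\|^2\le2\,\mathbb E\|\bar\Psi\|^2-x=\mathbb E\|\bar\Psi-\Psi_1\|^2+\mathbb E\|\bar\Psi-\Psi_2\|^2 .$$

Conditional means minimize squared distance. So, after averaging over $W_l$, (B2) bounds the right side by $\iota_l$. From here on, expectations include $W_l$. We have shown

$$\mathbb E\|\Psi(U,V)-\Psi(U',V')\|^2\le2\iota_l/(1-\rho).$$

The pointwise inequality $\mathsf a_u^2+\mathsf a_{u'}^2\ge2\mathsf a_u\mathsf a_{u'}$ implies

$$\|\Psi(u,v)-\Psi(u,v')\|^2+\|\Psi(u',v)-\Psi(u',v')\|^2\le2\|\Psi(u,v)-\Psi(u',v')\|^2.$$

Together with (B2), this gives

$$\mathbb E\,\mathrm{TV}(\Pi_{U,V},\Pi_{U,V'})\le2\sqrt{\iota_l/(1-\rho)}. \tag{9}$$

*Step 3: information about $\xi_l$.* If an observation has law $P_0$ or $P_1$ according to a bit, its information about the bit is at most the bit's entropy times $\mathrm{TV}(P_0,P_1)$. Indeed, with probability $1-\mathrm{TV}$ it can be drawn from the common part of the two laws.

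If $\alpha_l>-1$, then $\xi_l=0$. On the event $\alpha_l\le-1$, the variable $\alpha_l$ is a truncated Gaussian independent of $\xi_l$. Each of the two truncations multiplies densities by at most $1/\vartheta$. By convexity of total variation and (9),

$$I(\xi_l;\tau\mid\alpha_l,W_l)\le h_2(p)\,\vartheta^{-2}\cdot2\sqrt{\iota_l/(1-\rho)},$$

where $h_2$ is the binary entropy. Substitute this in (8), apply Cauchy–Schwarz, and use $d\,h_2(p)\le2H$. ∎

### C.8 Proof of Theorem 3

For part (a), take $r=\min\{\sqrt\kappa,\delta\}/(2C_1)$ and $Q=r$. For part (b), take $r=\sqrt\kappa/(2C_1)$ and $Q=1$.

In each case we build a random instance that is valid, with minimizer $s\xi$ and $\xi\in\mathcal S$, with probability at least $1/40$. By averaging, we can fix the protocol's randomness so that

$$\Pr\big(\text{the instance is valid},\ \xi\in\mathcal S,\ \|\hat w-s\xi\|<1/2\big)\ge1/60. \tag{10}$$

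**The case $r<2$.** The claimed bound is then of order $k$. Give every device the loss $\frac12\|w-s\xi\|^2$. Lemma 5, (B3) and (10) give $7(\mathcal I+1)/H\ge1/60$, so $\mathcal I\ge k$.

**Common construction for $r\ge2$.** Suppose for contradiction that $\mathcal I\le ckr^2/Q$, with $c$ small. Define $\nu$ and $\rho$ by

$$\nu=\frac{kr^2}{4\gamma^2d},\qquad\frac{1-\rho}{1+\rho}=\frac\nu Q .$$

Then $d(1-\rho)\ge kr^2/(4\gamma^2Q)$. By Lemma 6, every blind experiment satisfies

$$\max\{I(\xi;\alpha,\tau),\,I(\xi;\beta,\tau)\}+k+1\le10^{-4}H. \tag{11}$$

Define two more vectors $a,b$. Where $\xi_l=1$, let $a_l,b_l$ be independent $\mathcal N(0,\nu)$. Where $\xi_l=0$, draw an independent $Z_l\sim\mathcal N(0,\nu(1-1/Q))$ and set

$$a_l=\frac{\beta_l-\rho\alpha_l}{1+\rho}+Z_l,\qquad b_l=\frac{\alpha_l-\rho\beta_l}{1+\rho}+Z_l .$$

Then $a\sim\mathcal N(0,\nu I)$ is independent of $(\xi,\alpha)$, and $b\sim\mathcal N(0,\nu I)$ is independent of $(\xi,\beta)$. Moreover,

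$$\alpha_l+a_l=\beta_l+b_l\quad\text{whenever }\xi_l=0. \tag{12}$$

Call $a$ *good* if $\gamma sa$ is admissible. This fails with probability at most $e^{-d/2}+2de^{-2d/(kr^4)}\le10^{-3}$, and likewise for $b$.

Let $\mathrm{cl}(x)$ be $\gamma s$ times the entrywise clipping of $x$ to $[-1,1]$. Where $\xi_l=1$, we have $\mathrm{cl}(\alpha)_l=-\gamma s$ and $\mathrm{cl}(\beta)_l=\gamma s$. Finally put $\theta_A=M/(2|\mathcal A|)$ and $\theta_B=M/(2|\mathcal B|)$, both at most $2$.

**Proof of (b).** Let $h=h_{\xi,a'}$, where $a'=\frac12(\mathrm{cl}(\beta)-\mathrm{cl}(\alpha))\odot(1-\xi)$. By (12), $a'$ is admissible when $a$ and $b$ are good. If one of them is not good, or if $\xi\notin\mathcal S$, set $h=0$. The losses are

$$f_m=F+h+\theta_A\langle\mathrm{cl}(\alpha),\cdot\rangle\quad(m\in\mathcal A),\qquad f_m=F+h-\theta_B\langle\mathrm{cl}(\beta),\cdot\rangle\quad(m\in\mathcal B).$$

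By Lemma 4, Assumptions 1 and 3 hold with $\delta=0$. With probability at least $1/40$, $\xi\in\mathcal S$ and both $a$ and $b$ are good. In that case Lemma 4(i) gives $\nabla f(s\xi)=0$.

Compare this with the blind experiment in which $h$ is deleted, using the same channel noise. Say that a point is *touched* if it is a gradient query point, the answer to a minimization query, or the server's output.

In the blind experiment, the output and the points touched by $\mathcal A$ are functions of $(\alpha,\tau)$. There are at most $2e^{H/14}$ of them. Consider the event that $\xi\in\mathcal S$ and one of these points is at distance less than $1/2$ from $s\xi$. If $\xi$ were independent of $(\alpha,\tau)$, Lemma 5 would bound its probability by $2e^{-H/14}\le e^{-H/15}$. By (B3) and (11), its actual probability is at most $15\cdot10^{-4}$. The same holds for $\mathcal B$.

Outside these two events, $h$ vanishes near every touched point. All queries then have the same answers in both experiments. For minimization queries this follows from first-order optimality and strong convexity. So the two runs coincide, and the event in (10) does not occur. Its probability is thus at most $3\cdot10^{-3}$, a contradiction. Hence $\mathcal I>ckr^2$, which proves (b).

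**Proof of (a).** An unrestricted device could locate a single perturbation. We therefore hide the true one among decoys.

*The instance.* Let $N=\lceil e^{H/14}\rceil$. Give $\mathcal A$ a list of $N$ independent copies $(\xi^j,a^j)$ of $(\xi,a)$, and give $\mathcal B$ an independent list of the same kind. Both lists are independent of everything else. Let $j^*$ be an independent uniform index.

In the *real* experiment, entry $j^*$ is overwritten by $(\xi,a)$ for $\mathcal A$ and by $(\xi,b)$ for $\mathcal B$. In the *blind* experiment, nothing is overwritten.

An entry is *kept* if its first component lies in $\mathcal S$, its second component is good, and its center is at least $1/2$ from all other centers in its list. Let $h_A$ be the sum, over the kept entries of $\mathcal A$, of the perturbation with center $s\xi^j$ and vector $\mathrm{cl}(\alpha+a^j)-\mathrm{cl}(\alpha)$. Define $h_B$ from the list of $\mathcal B$ in the same way, with the vectors $\mathrm{cl}(\beta)-\mathrm{cl}(\beta+b^j)$. All these vectors are admissible. The losses are

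$$f_m=F+\theta_A\big(h_A+\langle\mathrm{cl}(\alpha),\cdot\rangle\big)\quad(m\in\mathcal A),\qquad f_m=F+\theta_B\big(h_B-\langle\mathrm{cl}(\beta),\cdot\rangle\big)\quad(m\in\mathcal B).$$

By Lemma 4, Assumptions 1 and 3 hold, since $C_1r^2\le\kappa$ and $2C_1r\le\delta$.

In the real experiment, Lemma 5 shows that both groups keep entry $j^*$ with probability at least $1/32-2\cdot10^{-3}-2Ne^{-H/7}\ge1/40$. In that case

$$\partial_lf(s\xi)=\begin{cases}\gamma s+\frac12(-\gamma s-\gamma s),&\xi_l=1,\\[2pt] \frac12\big(\mathrm{cl}(\alpha+a)_l-\mathrm{cl}(\beta+b)_l\big),&\xi_l=0.\end{cases}$$

Both expressions vanish, the second by (12). So the instance is valid with minimizer $s\xi$, and (10) applies.

In the blind experiment, Lemma 5, (B3) and (11) give

$$\Pr\big(\xi\in\mathcal S,\ \|\hat w-s\xi\|<1/2\big)\le7\cdot10^{-4}. \tag{13}$$

It remains to show that the two experiments are close.

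*The likelihood ratio.* For a possible entry $x$, define

$$\mathcal L_A(j,x)=\frac{\mathbb E[A_\tau\mid\alpha,\ \text{entry }j=x]}{\mathbb E[A_\tau\mid\alpha]},$$

where the expectations are over the i.i.d. list, with $\tau$ held fixed. Define $\mathcal L_B$ likewise. Given $(\xi,\alpha,\beta,a,b,j^*)$, the ratio of the real density of $\tau$ to the blind one is $\mathcal L_A(j^*,(\xi,a))\,\mathcal L_B(j^*,(\xi,b))$.

For $x,y\ge0$ we have $(1-xy)_+\le(1-x)_++(1-y)_+$. So the total variation distance between the two laws of $(\xi,\tau)$ is at most

$$\mathbb E\,\varphi_A\big((\xi,a),(\alpha,\tau)\big)+\mathbb E\,\varphi_B\big((\xi,b),(\beta,\tau)\big), \tag{14}$$

where

$$\varphi_A\big(x,(\alpha,\tau)\big)=\frac1N\sum_j\big(1-\mathcal L_A(j,x)\big)_+\in[0,1]$$

and $\varphi_B$ is analogous. In (14) and below, expectations and informations refer to the blind experiment.

*An independent entry.* Suppose first that $x$ is drawn from the law of an entry, independently of $(\alpha,\tau)$. By Bayes' rule, $\mathcal L_A(j,\cdot)$ is the density of the posterior of entry $j$ given $(\alpha,\tau)$, relative to its prior. So the mean of $\varphi_A$ is the average total variation distance between posterior and prior.

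The entries are independent, and together they have information at most $\mathcal I$ with $(\alpha,\tau)$. By Pinsker's inequality, this mean is at most

$$\sqrt{\mathcal I/(2N)}\le e^{-H/56},$$

where we used $\mathcal I\le kr\le e^{H/28}$.

*The true entry.* Condition on $(\xi,\alpha)$, and consider the coordinates where $\xi_l=0$. There, $U=(\beta-\rho\alpha)/\sqrt{1-\rho^2}$ is a standard Gaussian vector. The vector $a/\sqrt\nu$ equals $Q^{-1/2}U$ plus Gaussian noise independent of $(U,\tau)$. The remaining coordinates of $a$ are independent of all these variables. We now use (B5), in the spirit of Hadar et al. (2019):

$$I(a;\tau\mid\xi,\alpha)\le I(U;\tau\mid\xi,\alpha)/Q\le\mathcal I/r\le k .$$

Since $a$ is independent of $(\xi,\alpha)$, it follows that $I\big((\xi,a);(\alpha,\tau)\big)\le I(\xi;\alpha,\tau)+k$.

By (B3) and (11), the first term of (14) is at most $56\cdot10^{-4}$. The second is bounded in the same way. Together with (13), this bounds the probability in (10) by $119\cdot10^{-4}<1/60$, a contradiction. Hence $\mathcal I>ckr$, which proves (a). ∎
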